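# Lifted Inference by Conditioning on Counts: Two Tractability Bounds and a Hardness Result

Claude

*Autonomous unpublished manuscript*

## Abstract

Jha, Gogate, Meliou and Suciu gave six rules for computing the generating function of a counting program. Their main theorem states three bounds: a closed form, a polynomial expression or a pseudo-polynomial expression, depending on the rules used. We give a short, self-contained proof of the first and third bounds, by reading the generating function as an expectation over fair coins. We do not prove the second bound as stated. Instead we show that it is false unless every #P function has polynomial-size circuits, even for features with at most two variables and three atoms. We prove it under two restrictions: each feature has boundedly many variables, and each use of the power rule involves boundedly many features altered by the convolution rule.

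## 1 Introduction

A Markov logic network [2] describes a large graphical model by a few weighted formulas. Lifted inference [3, 4, 5] aims to compute its partition function without building that model. Jha et al. [1], drawing on query evaluation in probabilistic databases [6], do so with six rewriting rules, R1–R6. Their main result, Theorem 4.4, makes the three claims in Table 1.

| | Rules | Claim in [1] | This paper |
|---|---|---|---|
| (a) | R1, R2, R3, R5 | polynomial in $\log n$ and $k$ | proved |
| (b) | R1–R5 | polynomial in $n$ and $k$ | #P-hard in general; proved under restrictions |
| (c) | R1–R6 | polynomial in $n$ for bounded $k$ | proved |

Table 1: The three claims, for domain size $n$ and program size $k$.

The argument in [1] is a sketch. It verifies R4 for one conjunctive feature, omits the proof of R6, and discusses the cost informally. The closest complete analysis we know is by Taghipour, Davis and Blockeel [10]. They bound the cost of lifted variable elimination using first-order decomposition trees and their lifted width, relying on the correctness of its operators. Poole, Bacchus and Kisyński [9] obtain polylogarithmic and polynomial bounds for lifted search, and observe that the recursion depth determines the degree. Rules like R5 and R6 also underlie [7, 8]. These works concern other algorithms, and we know of no earlier complete proof or correction of the theorem of [1].

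Our proof averages over worlds instead of summing over them. The bookkeeping for discarded tuples then disappears, and the two difficult rules, R4 and R6, become the same step: *condition on a count*. A single recursion on numbers gives the bounds. It needs no convolution operators, multivariate coefficient tables or decomposition trees.

The ingredients are known. Powering and counting by symmetry come from [3, 4, 5], and recovering the distribution of a count from evaluations appears in [11, 12]. Beame et al. [11] prove #P-hardness of two-variable model counting when the formula is part of the input. Our hardness result concerns the much narrower class on which R1–R5 succeed.

## 2 Preliminaries

A *feature* is a conjunction or disjunction of literals with distinct predicates, or one of TRUE and FALSE. Each variable $X$ ranges over a finite, possibly empty domain $\Delta_X$. Different features use different variables. A *world* $\omega$ gives a truth value to every tuple of every predicate, and $N(f)=N(f,\omega)$ is the number of groundings of $f$ that are true in $\omega$.

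A *counting program* (CP) is a list of features $f_i$ with weights $\alpha_i$. As in [1], all CPs are *normal*: they contain no constants, and each argument position of a predicate has one domain. A ground atom is thus a predicate without arguments.

Link two variables if they occupy the same position of the same predicate. The connected components of this relation are the *classes*, called $Unify(X)$ in [1]. All variables in a class have the same domain.

## 3 Problem Statement

The task is to evaluate, at given weights, the generating function

$$F_P(\bar\alpha)=\sum_\omega\prod_i\alpha_i^{N(f_i,\omega)}.$$

We count the operations $+,-,\times,\div$ in a straight-line computation that starts from the weights and the constant 1 and never divides by zero.

The *size* $k$ of $P$ is its number of atom occurrences plus its number of argument occurrences, with TRUE and FALSE counted as atoms. In [1], $k$ also denotes the number of features. The two measures are proportional when features have bounded size, as they do in our hard instances.

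Let $n\ge2$ bound the domain sizes. Let $v$, with $1\le v\le k$, bound the number of variables in a feature, and put $D=n^v$.

## 4 Computing the Generating Function

### 4.1 Averaging over Worlds

Let each tuple be true independently with probability $1/2$, and define

$$G_P(\bar\alpha)=\mathbb E\prod_i\alpha_i^{N(f_i)}.$$

Then $F_P=2^tG_P$, where $t$ is the number of tuples. A predicate of arity $r$ contributes to $2^t$ a factor obtained from 2 by $r$ successive powerings. Repeated squaring therefore gives $2^t$ in $O(k\log n)$ operations, and it suffices to compute $G_P$.

Tuples that no feature mentions do not affect $G_P$. For a single feature $g$,

$$G_g(z)=\sum_j\pi_jz^j,\qquad\text{where }\pi_j=\Pr[N(g)=j].\tag{1}$$

### 4.2 The Rules

We state the rules of [1] in terms of $G$ and prove each in turn.

**Rule R1 (Equivalence).** *Two variables that always occur together may be fused into one over the product domain, with the same positions fused in all atoms of a predicate. Two features that agree up to variable names may be merged, multiplying their weights. Neither step changes $G$.*

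Fusing only renames tuples and groundings. Merging is the identity $\alpha^N\beta^N=(\alpha\beta)^N$.

**Rule R2 (Trivial cases).** *A feature that is FALSE, or whose weight is the constant 1, may be deleted. A TRUE feature of weight $\alpha$ may be deleted, leaving a factor $\alpha$. A single ground literal has $G=(1+\alpha)/2$.*

These follow from the definition of $G$. The empty program has $G=1$.

**Rule R3 (Independence).** *If $P$ consists of nonempty programs $P_1,P_2$ with no common predicate, then $G_P=G_{P_1}G_{P_2}$.*

The two programs depend on disjoint sets of coins.

**Rule R4 (Convolution).** *Let $f$, of weight $\alpha$, be $g\wedge f'$ or $g\vee f'$, where $g$ shares no variable or predicate with the rest of $P$. Let $g$ and $f'$ have $m$ and $m'$ groundings. Let $P'$ be $P$ with $f'$ in place of $f$. Displaying only the weight of that feature, we have respectively*

$$G_P(\alpha)=\sum_{j=0}^m\pi_j\,G_{P'}(\alpha^j),\qquad G_P(\alpha)=\sum_{j=0}^m\pi_j\,\alpha^{jm'}G_{P'}(\alpha^{m-j}).\tag{2}$$

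Condition on $N(g)=j$, an event independent of the coins of $P'$. Then $N(f)=jN(f')$ for a conjunction, and $N(f)=jm'+(m-j)N(f')$ for a disjunction.

**Rule R5 (Power).** *Suppose a class with domain $\Delta$ has exactly one variable in each feature, and that variable occurs in every atom of the feature. Let $P'$ result from deleting these variables and their argument positions. Then $G_P=(G_{P'})^{|\Delta|}$.*

The groundings that give these variables the value $a$ form a copy of $P'$. This copy reads only tuples with $a$ in the deleted positions, so the $|\Delta|$ copies are independent.

**Rule R6 (Binomial).** *Let $g=R(X)$ be a unary atom of $P$, with $\Delta_X=\{1,\dots,m\}$. Define $P_j$ as follows.*

1. *Split the domain of every variable in the class of $X$ into $\{1,\dots,j\}$ and its complement. Split the features and predicates into pieces accordingly.*
2. *Set $R$ true on the first part and false on the second, and simplify each piece.*
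3. *Give a piece of $f_i$ the weight $\alpha_i^c$, where $c$ is the product of the domain sizes of the variables that vanished from it.*

*Then*

$$G_P=\sum_{j=0}^m\pi_j\,G_{P_j},\qquad\text{with }G_g(z)=\Big(\frac{1+z}2\Big)^m.\tag{3}$$

Condition on the set $J$ on which $R$ is true. A permutation of $\Delta_X$, applied in all positions occupied by the class of $X$, permutes the groundings of each feature. It therefore preserves every count, as well as the distribution of worlds. So the conditional expectation depends only on $j=|J|=N(g)$, and we may take $J=\{1,\dots,j\}$. The pieces of a feature partition its groundings, and each grounding of a simplified piece stands for $c$ original ones. The coins outside $R$ are still independent and fair. Hence the conditional expectation is $G_{P_j}$.

**Remark.** These statements make explicit three points that the identities in [1] need in order to hold.

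- R1 must fuse positions consistently.
- R5 needs exactly one variable of the class in each feature. It fails for the two features $R(X,Y)\wedge S(X,Y)$ and $R(X',Y')\wedge S(Y',X')$.
- The exponent in R6 must account for every vanished variable. The true piece of $R(X)\vee S(X,Y)$ has $j|\Delta_Y|$ groundings, whereas the operator $Cond$ of [1] records $j$.

That operator also retains some features with weight 1. They do not affect $G$, and may be kept until R2 deletes them.

### 4.3 The Algorithm

A CP *can be evaluated* by a set of rules if it has a *derivation*: a finite tree of applications of those rules that ends in trivial cases. An R4 node has the two children $g$ and $P'$. As in [1], an R6 node has one child $P_j$, in which $j$ is a parameter of the domain sizes and exponents. All preconditions are syntactic, so one derivation serves for all domain sizes.

Let $s$ be the sum of the sizes of the programs in a derivation. Let $d$ be the largest number of R4 and R6 nodes on a path from the root.

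**Lemma 4.1** *Given a derivation, $F_P$ can be evaluated with $O\big(s(D+1)^{2d}\log D\big)$ operations.*

*Proof.* The rules only delete variables, fuse them or shrink their domains. So at every node, any product of the domain sizes of distinct variables of one feature is at most $D$. In particular, all counts and exponents in the rules are at most $D$. Evaluate $G_P$ recursively, passing numerical weights to the children.

An R1, R2, R3 or R5 node calls each child once. It spends $O(\log D)$ operations per symbol of its program.

An R4 or R6 node first finds the $\pi_j$ from (1), by evaluating $G_g$ at $0,\dots,D$ and interpolating. It then forms the sum (2) or (3). It calls each child at most $D+1$ times, and spends $O(D^2)$ operations per symbol of its own and its children's programs.

A node of the first kind is thus called at most $(D+1)^d$ times. A node of the second kind exists only if $d\ge1$, and is called at most $(D+1)^{d-1}$ times. Summing over the nodes and multiplying by $2^t$ gives the bound. ∎

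We can now state our version of the main theorem.

**Theorem 4.2** *Let $P$ be a CP of size $k$ with domains of size at most $n$.*

- **(a)** *If $P$ can be evaluated by R1, R2, R3 and R5, then $O(k^3\log n)$ operations suffice. So $P$ has a closed form.*
- **(b′)** *If $P$ can be evaluated by R1–R5, then $O\big(k^3(n^v+1)^{2d}\log n\big)$ operations suffice. So $P$ has a polynomial expression when $v$ and $d$ are bounded.*
- **(c)** *If $P$ can be evaluated by R1–R6, then for bounded $k$ a number of operations polynomial in $n$ suffices. So $P$ has a pseudo-polynomial expression.*

*Proof.* Each rule other than R6 ends the recursion, shrinks the program, or divides its symbols between two nonempty programs. A derivation without R6 therefore contains at most $2k-1$ nonempty programs, and $s\le2k^2$. Since $\log D\le k\log n$, Lemma 4.1 gives (b′). Part (a) is the case $d=0$.

For (c), there are only finitely many programs of size at most $k$, up to names, weights and domain sizes. Fix a derivation for each one that has a derivation. Then $s$, $d$ and $v$ are bounded in terms of $k$ alone, and Lemma 4.1 applies. ∎

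### 4.4 Example

Take $R(X)\wedge S(X,Y)$ with weight $\alpha$ and $S(X',Y')\wedge T(X')$ with weight $\beta$, over domains of size $n$. Applying R5, then R4 twice, and then R1, R5 and R2 gives

$$F_P=\big(2^n+(1+\alpha)^n+(1+\beta)^n+(1+\alpha\beta)^n\big)^n.$$

This corrects the value in Section 4.4 of [1], which does not give the number of worlds at $\alpha=\beta=1$.

Each use of R4 here doubles the number of terms. A single convolution is cheap, but the costs of nested convolutions multiply. The next section shows that this difficulty is inherent in claim (b).

## 5 Limits of the Polynomial Bound

### 5.1 Hard Programs

Consider programs that consist of the feature $S(X,Y)$ and any number of features of the forms

$$R_i(X)\wedge S(X,Y)\qquad\text{and}\qquad A_i\wedge R_i(X)\wedge S(X,Y).\tag{4}$$

Each $R_i$ and each ground atom $A_i$ occurs in only one feature, and variables are renamed apart.

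All these programs can be evaluated by R1–R5, even if one always takes the first applicable rule, as [1] does. R4 removes the $A_i$, and R5 removes $X$. Each $R_i$ is now ground, so R4 removes it and R1 merges the remainder with $S(Y)$. Finally R5 and R2 evaluate $S(Y)$.

**Theorem 5.1** *Computing $F_P$ for the programs (4) is #P-hard under polynomial-time Turing reductions, even when the domain sizes and weights are positive integers written in unary.*

*Proof.* Counting the satisfying assignments of a monotone 2-CNF formula is #P-complete [13]. Equivalently, so is computing the number $\iota$ of independent sets of a graph $(V,E)$. Let $V=\{1,\dots,r\}$.

*Step 1: edges as subset sums.* We use a digit encoding in the style of Karp [14]. Put $B=r^2+1$ and

$$b_u=1+uB+u^2B^2\quad(u\in V),\qquad L=\sum_{u\in V}b_u,\qquad T=2L+1.$$

For an edge $e=uu'$, put $b_e=T-b_u-b_{u'}\ge L+1$. Write $b(I)=\sum_{i\in I}b_i$ for $I\subseteq V\cup E$. We claim that

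$$b(I)=T\iff I=\{u,u',e\}\text{ for some edge }e=uu'.\tag{5}$$

Such a triple has sum $T$. Conversely, a set with no edge has sum below $T$, and a set with two or more edges has sum above $T$. So $I$ contains exactly one edge $uu'$, and its vertices contribute $b_u+b_{u'}$. In base $B$, this value determines their number, their sum and the sum of their squares. They are therefore $u$ and $u'$, which proves (5).

Note that $T$ and all the $b(I)$ lie in $[0,M]$, where $M=(|E|+1)T=r^{O(1)}$.

*Step 2: the programs.* Take a prime $p>M+1$ and a generator $\theta$ of the multiplicative group modulo $p$. For $1\le\ell\le p-1$, let $P_\ell$ have $|\Delta_X|=\ell$, $|\Delta_Y|=p-1$ and the following features. The weights are represented in $\{1,\dots,p-1\}$.

| Feature | Weight modulo $p$ |
|---|---|
| $S(X,Y)$ | $\alpha_0=-\theta^{-T}$ |
| $R_e(X)\wedge S(X,Y)$ for $e\in E$ | $\alpha_e=\theta^{b_e}$ |
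| $A_u\wedge R_u(X)\wedge S(X,Y)$ for $u\in V$ | $\alpha_u=\theta^{b_u}$ |

Condition on $U=\{u:A_u\text{ is true}\}$. The values $a\in\Delta_X$ then contribute independently. For each $a$, the set $I=\{i\in U\cup E:R_i(a)\text{ is true}\}$ is a uniform subset of $U\cup E$, and every true tuple $S(a,y)$ contributes the factor $\alpha_0\prod_{i\in I}\alpha_i$. Hence

$$G_{P_\ell}=2^{-r}\sum_{U\subseteq V}\gamma(U)^\ell,\qquad\gamma(U)=\mathop{\mathbb E}_{I\subseteq U\cup E}\Big(\frac{1+\alpha_0\prod_{i\in I}\alpha_i}{2}\Big)^{p-1}.$$

*Step 3: reduction modulo $p$.* All denominators are powers of 2, so we may reduce modulo $p$. The numerator in parentheses becomes $1-\theta^{b(I)-T}$. Since $|b(I)-T|<p-1$, it vanishes exactly when $b(I)=T$. By Fermat's little theorem and (5),

$$\gamma(U)\equiv1-\frac{e(U)}{2^{|U|+|E|}}\pmod p,$$

where $e(U)<p$ is the number of edges inside $U$. Thus $\gamma(U)\equiv1$ exactly when $U$ is independent.

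Modulo $p$, the geometric sum $\sum_{\ell=1}^{p-1}x^\ell$ is $-1$ for $x\equiv1$ and $0$ otherwise. Therefore

$$\iota\equiv-2^r\sum_{\ell=1}^{p-1}G_{P_\ell}\pmod p.$$

Each $G_{P_\ell}$ is $F_{P_\ell}$ divided by a known power of 2, so $p-1$ evaluations give $\iota\bmod p$. Repeat this for the first $r$ primes above $M+1$. These primes are $r^{O(1)}$, so they and their generators can be found by exhaustive search. Their product exceeds $2^r\ge\iota$, and the Chinese remainder theorem recovers $\iota$. ∎

Claim (b) counts arithmetic operations, whose operands could be very long. A standard modular simulation shows that this does not rescue it.

**Corollary 5.2** *If claim (b) holds, even just for the programs (4), then every #P function has polynomial-size Boolean circuits. If the arithmetic computations can also be constructed in polynomial time, then every #P function is computable in randomized polynomial time.*

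*Proof.* On the instances of Theorem 5.1, $F_P$ is a positive integer with polynomially many bits. Suppose that polynomially many operations compute it. Represent each intermediate value as an unreduced fraction of integers, which removes all divisions. The final denominator is nonzero and has at most exponentially many bits, hence at most exponentially many prime factors.

A random prime $q>F_P$ with a sufficiently large polynomial number of bits avoids these factors with high probability. Running the computation modulo $q$ then gives $F_P$ in polynomial time. This proves the second statement.

For the first, a program (4) is determined, apart from its weights, by two feature counts and two domain sizes. For each input length, the polynomially many computations needed can therefore be supplied as advice. After amplification, one fixed random string works for all inputs of that length, as in Adleman's argument [15]. ∎

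### 5.2 Tractable Programs

In the hard programs, R5 is applied after R4 has altered many features. For bounded $v$, this is the only obstacle to claim (b).

Call a feature *convolved* if, since the last use of R5, R4 has removed a part from it or from a feature merged into it. The removed part starts its own subderivation unconvolved. Let $w$ be the largest number of convolved features in a program to which R5 is applied, or 0 if R5 is not used. Then $w$ is at most $d$, and at most the number of features.

**Theorem 5.3** *Given a derivation by R1–R5, $F_P$ can be evaluated with $O\big(k^3(n^v+1)^{vw+3}\big)$ operations. So claim (b) holds whenever $v$ and $w$ are bounded.*

*Proof.* In the manner of counting formulas [5], let a convolved feature $f$ carry a table $W(0),\dots,W(D)$ and contribute $W(N(f))$ to the expectation. An ordinary weight $\alpha$ corresponds to $W(c)=\alpha^c$. Entries beyond the number of groundings are irrelevant and may be set to 0.

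R1 multiplies tables entrywise, R2 reads or averages entries, and R3 is unchanged. Given the $\pi_j$, R4 now makes a single call to $P'$, in which $f'$ carries the table

$$W'(c)=\sum_j\pi_jW(jc)\qquad\text{or}\qquad W'(c)=\sum_j\pi_jW\big(jm'+(m-j)c\big).$$

Before R5, write each table as $W(c)=\sum_{x=1}^{D+1}\lambda_xx^c$, using a Vandermonde inverse computed once in $O(D^3)$ operations. By linearity, the expectation becomes a combination of at most $(D+1)^w$ expectations with ordinary weights, and R5 applies to each.

R5 removes a variable from every feature, so it occurs at most $v$ times on a path. Each of the $O(k)$ nodes is thus called at most $(D+1)^{vw}$ times, and one run costs $O\big(k^2(D+1)^{vw+2}\big)$ operations.

The $\pi_j$ do not depend on the weights. Compute them once for each of the fewer than $k$ removed parts, innermost first, by $D+1$ runs on its subderivation followed by interpolation. This makes $O(kD)$ runs in all. ∎

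For example, the program with features $R_i(X_i)\wedge S(Y_i)$, for $i=1,\dots,r$, has $v=2$ and $w=1$. It has a polynomial expression although $d=r$.

## 6 Conclusion and Future Work

Once the generating function is read as an expectation, the rules of [1] reduce to renaming, independence and conditioning on a count. Counting recursive calls then proves the closed-form and pseudo-polynomial claims. The polynomial claim fails unless #P has polynomial-size circuits, but it holds for bounded $v$ and $w$.

Theorem 5.1 shows that bounding $v$ alone is not enough. We have not determined whether bounding $w$ alone is enough. A first case to settle is the single feature $R_1(X_1)\wedge\dots\wedge R_r(X_r)$, with $r$ part of the input.
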